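# The cost of a residual-tube certificate in robust ODE calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A residual-tube certificate for an ODE fit has two budgets: a stationarity tolerance $\epsilon$ and a tube width $\tau$. This paper determines how many evaluations of the right-hand side and its Jacobian a deterministic algorithm needs to meet both. The loss is concave in the absolute residual, as the arctangent loss is, and the observation times form a fixed finite set. The right-hand side and its first two state–parameter derivatives have known Hölder bounds of order $r\ge1$. Arithmetic is exact and uncharged, and the worst case ranges over all dimensions. For small $\epsilon$ and $0<\tau\le\epsilon$, the cost has order
$$\epsilon^{-2}+\epsilon^{-1}\max(\tau,\epsilon^2)^{-1/r}+\tau^{-1/r}.$$
The bounds match up to constants for $r\notin\{1,2\}$, and up to logarithms at these two values. For $r>2$, the costs of optimization and of one accurate integration therefore add. For $r<2$, the cusp forces a third term. With exact observation maps, narrowing the tube takes at most $\lceil\log_2\log_2(1/\tau)\rceil$ further evaluations, and the leading constant is optimal. No rank, sharpness or Kurdyka–Łojasiewicz condition is assumed.

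**Keywords.** ODE calibration, Residual tube, Information-based complexity, Multilevel method, Nonsmooth optimization, Arctangent loss.

**2010 Mathematics Subject Classification.** 65L09, 65Y20, 65K10, 49J52, 90C26.

## 1. INTRODUCTION

Calibrating an ODE involves two computations. An optimizer moves the parameter, and an integrator predicts the observations at each new parameter. The usual cost estimate multiplies the number of moves by the cost of an accurate integration. A loss with a cusp makes accuracy especially important, because a small error can reverse the sign of a residual.

Daci et al. [6] handle this difficulty for arctangent losses by a residual tube. Their measure $R_\tau$ allows the full interval of cusp slopes at each residual of magnitude at most $\tau$. Their Theorem 8.1 carries a bound on this measure from the discretized model to the continuous one. Their Algorithm 4 tests a stationarity budget and a tube budget, but may stop without meeting either. The question studied here is the least amount of integration that guarantees both.

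The main result is Theorem 6.1. For right-hand sides of smoothness $r\ge1$ in the sense of Definition 2.1, small $\epsilon$ and $0<\tau\le\epsilon$, the optimal deterministic cost of reaching $R_\tau\le\epsilon$ for the continuous model has order

$$
\underbrace{\epsilon^{-2}}_{\text{optimization}}
\;+\;\underbrace{\epsilon^{-1}\max(\tau,\epsilon^2)^{-1/r}}_{\text{locating the cusps along the way}}
\;+\;\underbrace{\tau^{-1/r}}_{\text{one accurate integration}} . \tag{1.1}
$$

Logarithmic gaps remain only at $r=1$ and $r=2$. For $r=4$, the classical RK4 method attains $\epsilon^{-2}+\tau^{-1/4}$. For $r=1$ and $\tau=\epsilon^2$, the cost has order $\epsilon^{-3}$, although optimization and integration separately cost only $\epsilon^{-2}$.

**Terminology and cost model.** A *query* returns the right-hand side and its state–parameter Jacobian at one point. *Cost* is the number of queries. Arithmetic and convex subproblem solutions are exact and are not charged. Constants do not depend on the numbers of parameters, states or observations. The lower bounds for the first two terms of (1.1) use dimensions that grow as $\epsilon$ decreases.

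Several ingredients have established precedents. Telescoping over meshes, with effort allocated by level, comes from multilevel Monte Carlo [10, 13]. Lazy gradient and incremental majorization methods reuse old linearizations [5, 15]. Drusvyatskiy, Ioffe and Lewis use Ekeland's principle to show that a nearly stationary point exists near a short model step [7]. Section 4 makes an estimate of this kind constructive, using an unsquared step penalty like the dry friction in [1]. The lower bounds use hidden chains [4] and functions that vanish at all sampled times [14, 16].

The contributions are the following. A multilevel iteration refreshes each mesh according to the distance travelled, and controls both budgets. A second iteration squares the tube width without a nondegeneracy assumption. Finally, a family of instances forces a new accurate integration at each of about $1/\epsilon$ stages. Table 1 places these statements beside earlier results.

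TABLE 1. Comparison with the closest earlier results.

| Result | Assumptions and conclusion | Relation to the present result |
|---|---|---|
| Theorems 5.2 and 8.1 in [6] | $O(\epsilon^{-2}+\tau^{-1})$ iterations; transfer between two maps | On one mesh these give cost $O((\epsilon^{-2}+\tau^{-1})\tau^{-1/r})$. |
| Composite methods [8, 11] | About $\epsilon^{-2}$ exact or inexact map evaluations | Evaluations are counted but not priced. Charging each at accuracy $\epsilon^2$ gives $\epsilon^{-2-2/r}$; compare Corollary 6.3. |
| Multilevel regularization [3] | Smooth nonconvex objective; the single-level iteration bound is preserved | The bounds here concern total work and allow a cusp. |
| Multilevel work bounds [17, 18] | Cost of one accurate evaluation, for linearly convergent iterations [18] or convex objectives with very expensive accuracy [17] | Neither linear convergence nor convexity is available here. |
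| Quadratic convergence [2, 9] | Gauss–Newton or prox-linear steps under sharpness | Theorem 4.2 needs no sharpness. Its limit is only $\epsilon$-stationary. |
| Lower bounds [4, 14] | $\epsilon^{-2}$ for stationarity; $\tau^{-1/r}$ for integration | Theorem 5.4 can exceed their sum by a power of $\epsilon$. |

Section 2 fixes the problem class. Sections 3 and 4 give the algorithms, Section 5 proves the lower bounds, and Section 6 combines them.

## 2. OBSERVATION MAPS AND THE WEIGHTED-LAD STEP

Consider
$$
\dot x=f(t,x,\theta),\quad x(0)=0,\qquad g_i(\theta)=x_{j(i)}(t_i;\theta)-y_i,\qquad F(\theta)=\sum_i a_i\phi(|g_i(\theta)|). \tag{2.1}
$$
The parameter lies in a nonempty compact convex set $\Theta\subset\mathbb R^p$. The weights are positive with sum one, and $|y_i|\le1$. The times $t_i$ belong to a fixed finite set $\mathcal T\subset(0,1]$ that contains $1$.

The loss $\phi:[0,\infty)\to[0,\infty)$ is concave, with $\phi(0)=0$ and $\phi'(0)=1$. Its derivative is positive and $L$-Lipschitz. Up to a constant factor, this covers the arctangent and inverse-power losses of [6], Laplace correntropy and least absolute deviations (LAD).

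With $N_\Theta$ denoting the normal cone, put
$$
\Xi_\tau(v)=\begin{cases}\{\operatorname{sgn}(v)\phi'(|v|)\},&|v|>\tau,\\ [-1,1],&|v|\le\tau,\end{cases}
\qquad
R_\tau(\theta)=\min_{\substack{\xi_i\in\Xi_\tau(g_i(\theta))\\ \nu\in N_\Theta(\theta)}}\Big\|\sum_i a_i\xi_i\nabla g_i(\theta)+\nu\Big\|. \tag{2.2}
$$
An admissible pair $(\xi,\nu)$ is a *witness*. The measure is nonincreasing in $\tau$, and $R_0$ is the constrained Clarke residual of $F$. The norm in (2.2) is Euclidean, so the upper bounds also hold for the infinity-norm measure in [6].

States carry the maximum norm, and product spaces carry the maximum of their factor norms. For a function of $(t,x)$, let $\|\cdot\|_r$ be the largest of the sup norms of its derivatives of orders $0,\dots,\lceil r\rceil-1$ and the Hölder constant of the last derivative, with exponent $r-\lceil r\rceil+1$. For a function on $\Theta$, put
$$\|g\|_*=\max\{\sup|g|,\ \sup\|\nabla g\|,\ \operatorname{Lip}\nabla g\}.$$

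**Definition 2.1** (Problem class). Let $r\ge1$, and let $D$ denote differentiation in $(x,\theta)$. The class $\mathcal C_r$ consists of the problems (2.1), in all dimensions, for which $f$ is twice continuously differentiable in $(x,\theta)$ and
$$\|D^jf(\cdot,\cdot,\theta)\|_r\le1\qquad(j=0,1,2,\quad\theta\in\Theta).$$
An algorithm knows everything except $f$ and may query $(f,Df)$ adaptively at points with $\theta\in\Theta$. The number $\operatorname{comp}_r(\epsilon,\tau)$ is the least worst-case cost of a deterministic algorithm that always returns $\theta\in\Theta$ with $R_\tau(\theta)\le\epsilon$.

Fix an explicit Runge–Kutta method of order at least $r$ with nodes in $[0,1]$. Extrapolated Euler methods supply every order [12], and RK4 suffices for $r\le4$. Divide each interval between consecutive points of $\{0\}\cup\mathcal T$ into $2^\ell$ equal steps. Let $g^\ell$ be the resulting residual map. Its values and gradients at one parameter cost $O(2^\ell)$.

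**Lemma 2.2** (Mesh hierarchy). *There is $K\ge1$, depending only on $r$, $\mathcal T$ and the method, such that every problem in $\mathcal C_r$ satisfies*
$$\|g_i\|_*\le K,\qquad \|g_i^\ell-g_i\|_*\le K2^{-r\ell}. \tag{2.3}$$

*Proof.* Fix a unit parameter direction $u$. The derivatives $S=\partial_ux$ and $U=\partial_u^2x$ start at zero and satisfy
$$\dot S=Df[(S,u)],\qquad \dot U=f_xU+D^2f[(S,u),(S,u)].$$
Differentiating the stages shows that their discrete counterparts come from the same method applied to the system for $(x,S,U)$. Gronwall's inequality, applied first to $S$ and then to $U$, bounds the exact and discrete solutions and all stages. On bounded sets the augmented vector field has bounded $\|\cdot\|_r$-norm, and is in particular Lipschitz.

During one step of length $h$, replace this field by its Taylor polynomial of degree $\lceil r\rceil-1$ at the starting point. The field changes by $O(h^r)$ within distance $O(h)$. Hence both the exact and the discrete step change by $O(h^{r+1})$. For the polynomial field, the order conditions give local error $O(h^{\lceil r\rceil+1})$. Lipschitz stability then gives global error $O(h^r)$ [12, Section II.3]. Boundedness covers the coarsest meshes.

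These estimates involve only norms of multilinear derivatives, so they are independent of dimension. Taking the supremum over $u$ proves (2.3). $\square$

All upper bounds below use only (2.3) and the cost $O(2^\ell)$. Put $\Gamma=K+LK^2$.

Call $(\hat g,\hat J)$ an *$(e,E)$-approximation at $\theta$* if $|\hat g_i-g_i(\theta)|\le e$ and $\|\hat J_i-\nabla g_i(\theta)\|\le E$ for every $i$. Its weighted-LAD model is
$$P(d)=\sum_i a_iw_i\,|\hat g_i+\langle\hat J_i,d\rangle|,\qquad w_i=\phi'(|\hat g_i|),\qquad d\in\Theta-\theta. \tag{2.4}$$
The next lemma combines the arguments of Theorems 5.2 and 8.1 in [6].

**Lemma 2.3** (Certificate after one step). *Let $\alpha,\mu\ge0$, and let $d$ minimize $P(d)+\alpha\|d\|+\mu\|d\|^2/2$ over $\Theta-\theta$. Then*
$$R_{\tau^+}(\theta+d)\le\alpha+(\mu+\Gamma)\|d\|+E+\Gamma e,\qquad \tau^+=e+E\|d\|+\tfrac K2\|d\|^2. \tag{2.5}$$

*Proof.* Optimality gives subgradients $s_i$ of $|\cdot|$ at $\hat g_i+\langle\hat J_i,d\rangle$ and a normal $\nu\in N_\Theta(\theta+d)$ with
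$$\Big\|\sum_i a_iw_is_i\hat J_i+\nu\Big\|\le\alpha+\mu\|d\|.$$
The residual $g_i^+=g_i(\theta+d)$ differs from its model value by at most $\tau^+$. If $|g_i^+|>\tau^+$, then $s_i=\operatorname{sgn}g_i^+$. Thus $\xi_i=\phi'(|g_i^+|)s_i$ always belongs to $\Xi_{\tau^+}(g_i^+)$. Moreover,
$$\|\xi_i\nabla g_i(\theta+d)-w_is_i\hat J_i\|\le KL(e+K\|d\|)+E+K\|d\|.$$
Summing with weights $a_i$ proves (2.5). $\square$

## 3. MULTILEVEL PROXIMAL MAJORIZATION

The difference between two fine discretizations is expensive to evaluate, but it is almost affine in the parameter. Its linearization stays accurate over a long distance. The first algorithm therefore stores one linearization per level and renews it only after the parameter has moved far enough.

Set $D^0=g^0$ and $D^\ell=g^\ell-g^{\ell-1}$ for $\ell\ge1$. By (2.3),
$$\operatorname{Lip}\nabla D_i^\ell\le M_\ell:=2^{r+1}K2^{-r\ell},\qquad \sum_\ell M_\ell\le M:=2^{r+2}K .$$
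Choose a step threshold $\delta>0$ and an intermediate tube width $\sigma$ with
$$4M\delta^2\le\sigma\le\delta. \tag{3.1}$$
Let $\Lambda$ be the first level with $K2^{-r\Lambda}\le\sigma/4$. With sums over $0\le\ell\le\Lambda$, define
$$
A=\sum_\ell(2^\ell M_\ell)^{1/2},\qquad B=\sum_\ell(4^\ell M_\ell)^{1/3},
$$
$$
\delta_\ell=\min\Big\{\frac{M\delta}{2A}\Big(\frac{2^\ell}{M_\ell}\Big)^{1/2},\ \Big(\frac{\sigma}{2B}\Big)^{1/2}\Big(\frac{2^\ell}{M_\ell}\Big)^{1/3}\Big\}.
$$
Substitution gives
$$
\sum_\ell M_\ell\delta_\ell\le\frac{M\delta}2,\qquad \sum_\ell M_\ell\delta_\ell^2\le\frac\sigma2,\qquad \sum_\ell\frac{2^\ell}{\delta_\ell}\le\frac{2A^2}{M\delta}+\frac{\sqrt2\,B^{3/2}}{\sqrt\sigma}. \tag{3.2}
$$
Anchors $\bar\theta_0,\dots,\bar\theta_\Lambda$ determine the affine surrogate
$$\hat g_i(\theta)=\sum_\ell\big[D_i^\ell(\bar\theta_\ell)+\langle\nabla D_i^\ell(\bar\theta_\ell),\theta-\bar\theta_\ell\rangle\big]. \tag{3.3}$$

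---
**Algorithm 1** Multilevel proximal majorization.

**Require:** $\theta\in\Theta$, and $\delta,\sigma$ satisfying (3.1).

1. Set every anchor to $\theta$ and evaluate every $D^\ell$ and its gradients there.
2. Form $P$ from the values and gradients of (3.3) at $\theta$.
3. Minimize $P(d)+M\|d\|^2$ over $\Theta-\theta$ and set $\theta\leftarrow\theta+d$.
4. If $\|d\|\le\delta$, **return** $\theta$.
5. For each $\ell$ with $\|\theta-\bar\theta_\ell\|>\delta_\ell$, set $\bar\theta_\ell\leftarrow\theta$ and reevaluate that level. Go to 2.
---

**Theorem 3.1** (Termination and work). *Under (2.3) and (3.1), Algorithm 1 stops after at most $1+\delta^{-2}$ steps. Its output satisfies $R_\sigma\le(3M+2\Gamma)\delta$, and its cost is*
$$O\big(\sigma^{-1/r}+A^2\delta^{-2}+B^{3/2}\delta^{-1}\sigma^{-1/2}\big). \tag{3.4}$$

*Proof.* Whenever line 2 is reached, $\|\theta-\bar\theta_\ell\|\le\delta_\ell$ for every $\ell$. By (3.2), the surrogate is an $(e,E)$-approximation with
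$$e\le\frac\sigma4+\frac12\sum_\ell M_\ell\delta_\ell^2\le\frac\sigma2,\qquad E\le\frac\sigma4+\frac{M\delta}2\le M\delta .$$
At termination, Lemma 2.3 applies with $\alpha=0$ and $\mu=2M$. It gives a tube of width at most $\sigma/2+2M\delta^2\le\sigma$ and the stated residual bound.

To count steps, follow the surrogate objective $\hat F=\sum_i a_i\phi(|\hat g_i(\theta)|)$. It is nonnegative and initially at most $2K$. Concavity of $\phi$ and strong convexity of the subproblem show that line 3 lowers it by at least
$$P(0)-P(d)\ge2M\|d\|^2.$$
Renewing level $\ell$ changes each $\hat g_i(\theta)$, and hence $\hat F$, by at most
$$\tfrac12M_\ell(\delta_\ell+\|d\|)^2\le M_\ell\delta_\ell^2+M_\ell\|d\|^2 .$$

Consider any initial sequence of nonterminal steps, and let $S=\sum\|d\|$ be its length. Level $\ell$ has been renewed at most $S/\delta_\ell$ times. Every step is longer than $\delta$, so
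$$0\le2K-M\sum\|d\|^2+S\sum_\ell M_\ell\delta_\ell\le2K-\frac{M\delta S}2 .$$
Thus $S\le4K/(M\delta)\le1/\delta$, which proves the step bound. Level $\ell$ is evaluated at most $1+1/(\delta\delta_\ell)$ times, each at cost $O(2^\ell)$. Since $2^\Lambda=O(\sigma^{-1/r})$, the last inequality in (3.2) gives (3.4). $\square$

The sum $A$ pays for accurate sensitivities and stays bounded when $r>1$. The sum $B$ pays for accurate residuals and stays bounded when $r>2$.

## 4. QUADRATIC CONTRACTION OF THE TUBE

Condition (3.1) limits Algorithm 1 to tubes of width at least of order $\epsilon^2$ when $\delta$ has order $\epsilon$. A narrower tube is obtained by giving up a small part of the stationarity budget. Steps are penalized by their length, with a coefficient slightly above the current certificate. The witness then shows that a long step cannot be profitable. The algorithm never has to compute that witness.

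**Lemma 4.1** (Tube squaring). *Let $0<\lambda\le1$, $0<\sigma\le\lambda^2/(16\Gamma)$ and $R_\sigma(\theta)\le\eta$. Form $P$ from an $(e,e)$-approximation at $\theta$ with $e\le\sigma$. Every minimizer $d$ of $P(d)+(\eta+2\lambda)\|d\|$ over $\Theta-\theta$ satisfies*
$$\|d\|\le\frac{4\sigma}\lambda,\qquad R_{\sigma^+}(\theta+d)\le\eta+3\lambda,\qquad \sigma^+=2e+\frac{8\Gamma\sigma^2}{\lambda^2}. \tag{4.1}$$

*Proof.* Take a witness $(\xi,\nu)$ for $R_\sigma(\theta)\le\eta$.

If $|g_i(\theta)|>\sigma$, then $\hat g_i$ has the same sign as $g_i(\theta)$; put $\tilde\xi_i=w_i\operatorname{sgn}\hat g_i$. Otherwise $|\hat g_i|\le2\sigma$; put $\tilde\xi_i=w_i\xi_i$. In both cases,
$$|\tilde\xi_i|\le w_i,\qquad |\tilde\xi_i-\xi_i|\le2L\sigma,\qquad \tilde\xi_i\hat g_i\ge w_i|\hat g_i|-4\sigma .$$
Consequently,
$$\Big\|\sum_i a_i\tilde\xi_i\hat J_i+\nu\Big\|\le\eta+e+2KL\sigma\le\eta+2\Gamma\sigma\le\eta+\lambda.$$
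Since $\langle\nu,d\rangle\le0$,
$$P(d)\ge\sum_i a_i\tilde\xi_i\big(\hat g_i+\langle\hat J_i,d\rangle\big)\ge P(0)-4\sigma-(\eta+\lambda)\|d\| .$$
Minimality gives $P(d)+(\eta+2\lambda)\|d\|\le P(0)$. Together these inequalities give $\lambda\|d\|\le4\sigma$.

In particular, $\Gamma\|d\|\le\lambda/4$ and $\|d\|\le1$. Also $e+\Gamma e\le\lambda/8$. Lemma 2.3 with $\alpha=\eta+2\lambda$ and $\mu=0$ proves the remaining claims. $\square$

For $0<\epsilon\le1$ and $\tau\ge0$, define
$$
\lambda_j=\frac{2^{-j}\epsilon}{12},\qquad \eta_j=(1-2^{-j-1})\epsilon,\qquad \sigma_j=\frac{\lambda_j^2\,2^{-2^j}}{64\Gamma},\qquad \tau_j=\max(\sigma_j,\tau). \tag{4.2}
$$
Then $\eta_{j+1}=\eta_j+3\lambda_j$ and $\sigma_{j+1}=16\Gamma\sigma_j^2/\lambda_j^2$.

---
**Algorithm 2** Tube contraction.

**Require:** $\theta_0\in\Theta$ with $R_{\sigma_0}(\theta_0)\le\epsilon/2$; set $j=0$.

1. If $\sigma_j\le\tau$, **return** $\theta_j$.
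2. Form $P$ at $\theta_j$ from the coarsest mesh with $K2^{-r\ell}\le\tau_{j+1}/4$.
3. Minimize $P(d)+(\eta_j+2\lambda_j)\|d\|$ over $\Theta-\theta_j$.
4. Set $\theta_{j+1}=\theta_j+d$, increase $j$ by one, and go to 1.
---

**Theorem 4.2** (Doubly exponential contraction). *Assume (2.3). For $0<\tau\le1/2$, Algorithm 2 returns a point with $R_\tau\le\epsilon$. It takes at most $\lceil\log_2\log_2(1/\tau)\rceil$ steps and costs $O(\tau^{-1/r})$. For $\tau=0$, the whole sequence converges, and its limit satisfies*
$$\|\theta_j-\theta_\infty\|\le\epsilon\,2^{-2^j},\qquad R_0(\theta_\infty)\le\epsilon. \tag{4.3}$$

*Proof.* Suppose $R_{\tau_j}(\theta_j)\le\eta_j$ and the algorithm continues, so that $\tau_j=\sigma_j$. Lemma 4.1 applies with $e=\tau_{j+1}/4\le\sigma_j$. The new tube has width $\tau_{j+1}/2+\sigma_{j+1}/2\le\tau_{j+1}$. Hence $R_{\tau_j}(\theta_j)\le\eta_j<\epsilon$ at every iterate.

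The step bound follows from $\sigma_j\le2^{-2^j}$. Step $j$ costs $O(\tau_{j+1}^{-1/r})$. At each step except the last, $\tau_{j+1}=\sigma_{j+1}>\tau$, and these numbers decrease by a factor of at least eight. The total cost is therefore $O(\tau^{-1/r})$.

For $\tau=0$, the step lengths are at most $4\sigma_j/\lambda_j=\lambda_j2^{-2^j}/(16\Gamma)$. Summation proves convergence at the stated rate. The witnesses are bounded, so a subsequence converges. The limit normal belongs to $N_\Theta(\theta_\infty)$. A residual with nonzero limit eventually lies outside the shrinking tube, so its slope tends to the slope prescribed by $\Xi_0$. At a zero limit, every slope in $[-1,1]$ is allowed. The limit witness gives $R_0(\theta_\infty)\le\epsilon$. $\square$

## 5. LOWER BOUNDS

All instances in this section have $t_i=1$, $y_i=0$ and a right-hand side independent of $x$. Thus $g_i(\theta)=\int_0^1f_i(t,\theta)\,dt$. Residuals have magnitude at most one, so every slope outside the tube has magnitude at least $\gamma=\phi'(1)>0$. Throughout, $0<\tau\le\epsilon$ and $\epsilon$ is sufficiently small. Positive constants $c,C$ depend only on $r$ and $\phi$.

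Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

**Lemma 5.1** (Unseen forcing). *There is $c_r>0$ such that, for any $m\ge1$ times in $[0,1]$, some smooth $b$ vanishes near all of them and satisfies $\|b\|_r\le1$ and $\int_0^1b=c_rm^{-r}$.*

*Proof.* Among $2m$ equal subintervals, at least $m$ have no given time in their interior. On $m$ of them place translates of $(2m)^{-r}b_0(2mt)$, where $b_0$ is a fixed, sufficiently small, nonnegative smooth bump supported inside $(0,1)$. $\square$

**5.1. Separate costs of optimization and integration.** The first three bounds adapt standard constructions to the measure (2.2).

**Proposition 5.2** (Three elementary obstructions). *Consider a deterministic algorithm that always returns a point with $R_\tau\le\epsilon$.*

*(a) On some problem in $\mathcal C_r$ with $f$ independent of $(t,x)$, it queries at least $c\epsilon^{-2}$ distinct parameters. This remains true if its output need only lie within distance $\epsilon$ of such a point.*

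*(b) On some one-parameter problem in $\mathcal C_r$, it makes at least $c\tau^{-1/r}$ queries.*

*(c) If queries instead return $g$ and $\nabla g$ exactly, it makes at least $\log_2\log_2(1/\tau)-C$ queries on some scalar map with $\|g\|_*\le1$.*

*Proof.* (a) On $[-2,2]^T$, with $v_0=1$, let
$$\Psi_0(v)=\sum_{j=1}^T\chi(v_{j-1})(3+v_j).$$
Then $0\le\Psi_0\le5T$. For an absolute $C_1\ge1$, its gradient has norm at most $C_1\sqrt T$ and its tridiagonal Hessian has norm at most $C_1$.

Put $\kappa=8\epsilon/\gamma$, $\rho=C_1^2\kappa$ and $T=\lfloor1/(10\kappa\rho)\rfloor$. Let $\theta=(z_1,\dots,z_T)$, with each $z_j$ in the centered ball of radius $2\rho$ in $\mathbb R^{T+1}$. For unit vectors $u_j$, set $v_j=\langle u_j,z_j\rangle/\rho$ and $f=g=1-\kappa\rho\Psi_0$. Then $1/2\le g\le1$ and $\|g\|_*\le1$.

Suppose $v_T<1$, and let $j$ be the first index with $v_j<1$. Then $\partial_j\Psi_0\ge1$, so the $z_j$-block of $\phi'(g)\nabla g$ is $-bu_j$ with $b\ge\gamma\kappa$. The feasible direction $2\rho u_j-z_j$ has norm at most $4\rho$ and inner product at least $\rho$ with $u_j$. Testing a witness against it gives $R_\tau\ge\gamma\kappa/4>\epsilon$.

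When the $j$th distinct parameter is queried, choose $u_j$ orthogonal to the $z_j$-blocks of the first $j$ parameters. Answer using the first $j$ terms of $\Psi_0$. Later terms vanish near this parameter, so the answers are consistent. If fewer than $T$ parameters are queried, use the output in place of the remaining ones. The output then has $v_T=0$. Its distance from $\{v_T\ge1\}$ is at least $\rho>\epsilon$.

(b) Take $\Theta=[-1,1]$ and run the algorithm on $f=\theta/2$. Suppose it makes at most $m$ queries, and apply Lemma 5.1 to their times. It returns the same point for both problems $f=\theta/2\pm b(t)/2$. Outside the tube, $R_\tau\ge\gamma/2$, because an endpoint normal has the sign of the residual. Both residuals must therefore lie in the tube, which forces $c_rm^{-r}\le2\tau$.

(c) Start with $g=\theta/2$ on $[-1,1]$, $z_0=0$ and $h_0=1$, and fix a small absolute $c_1>0$. Maintain the following invariant: $g=(\theta-z_j)/2$ on $I_j=[z_j-h_j,z_j+h_j]$, and $I_j$ contains no earlier query.

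At the next query put $h_{j+1}=c_1h_j^2$. Choose $z_{j+1}=z_j\pm3h_{j+1}$ at distance at least $3h_{j+1}$ from the query. Before answering, subtract
$$\tfrac12(z_{j+1}-z_j)\big(1-\chi(|\theta-z_j|/h_j)\big)$$
from $g$. This preserves earlier answers and the invariant. The derivatives of different corrections have disjoint supports. For small $c_1$, it follows that $1/4\le g'\le3/4$, $|g''|\le1$ and $|g|\le1/2$.

Treat the output after $m$ queries as one more query. Its residual has magnitude at least $3h_{m+1}/4\ge c_1^{2^{m+1}}$. Outside the tube, $R_\tau\ge\gamma/4$. Hence $c_1^{2^{m+1}}\le\tau$. $\square$

**5.2. Repeated integration forced by the cusp.** The next construction places a gate on each link of a chain of length about $1/\epsilon$. A gate opens only when an auxiliary parameter is near a hidden sign vector. The cusp residuals pull that parameter toward the correct signs, so a closed gate is never stationary. The signs, however, are encoded by small integrals, and each gate has new ones. An algorithm must either compute those integrals or guess among many sign vectors.

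The same residuals serve every gate. The following lemma switches between gates without a loss that grows with their number.

**Lemma 5.3** (Smooth selection). *Put $\vartheta_j=\frac\pi2\chi(v_j)$ and $\Pi_j(v)=\cos^2\vartheta_j\prod_{l<j}\sin^2\vartheta_l$. The value, gradient and Hessian of $\sum_{j=1}^Tc_j\Pi_j$ are bounded by an absolute multiple of $\max_j|c_j|$.*

*Proof.* Let $\Phi=\bigotimes_{l=1}^T(\cos\vartheta_l,\sin\vartheta_l)$. The sum equals $\langle\Phi,H\Phi\rangle$ for a diagonal matrix $H$. Its entry is $c_j$ at a coordinate whose first cosine is in position $j$, and zero at the coordinate with no cosine.

For derivatives in $\vartheta$, the vectors $\Phi$, $\partial_l\Phi$ and $\partial_l\partial_{l'}\Phi$ with $l<l'$ are orthonormal, and $\partial_l^2\Phi=-\Phi$. Along a unit direction, the first two derivatives of $\Phi$ therefore have norms $1$ and at most $\sqrt3$. This proves the bounds in $\vartheta$. The coordinatewise substitution has a bounded diagonal Jacobian and adds a bounded diagonal term to the Hessian. $\square$

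**Theorem 5.4** (Cusp lower bound). *Suppose a deterministic algorithm always returns a point at distance less than one from $\{R_\tau\le\epsilon\}$. On some problem in $\mathcal C_r$ it makes at least $c\,\epsilon^{-1}\max(\tau,\epsilon^2)^{-1/r}$ queries.*

*Proof. Step 1: the gated chain.* Let $\mathcal S\subset\{-1,1\}^k$ be a maximal set with pairwise inner products at most $k/4$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-k/32}$ of the cube. Hence $|\mathcal S|\ge e^{k/32}$.

For $0<\rho\le1/2$, write $\theta=(z_0,z_1,\dots,z_T)$ and $\omega=\sqrt k\,z_0/\rho$. The set $\Theta$ requires $\omega\in[-2,2]^k$ and $\|z_j\|\le2$ for $j\ge1$. For unit vectors $u_j$, put $v_j=\langle u_j,z_j\rangle$ and $v_0=1$. For $s\in\mathcal S$, define an overlap and a gate by
$$o_s=\frac1k\sum_{i=1}^ks_i\big[\chi(2\omega_i)-\chi(-2\omega_i)\big],\qquad \beta_s=\chi(4o_s-5/2).$$
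The bracket equals $\operatorname{sgn}\omega_i$ when $|\omega_i|\ge1/2$. The gate equals zero for $o_s\le3/4$ and one for $o_s\ge7/8$. For distinct $s,s'$,
$$o_s+o_{s'}\le\|s+s'\|_1/k\le5/4.$$
Thus at each point at most one member of $\mathcal S$ has $o_s\ge3/4$. The gradient and Hessian of $o_s$ in $z_0$ have norms $O(\rho^{-1})$ and $O(\rho^{-2})$, uniformly in $k$. The same holds for $\beta_s$.

Let $\psi(v)=v(1-\chi(|v|))$. For distinct $s^1,\dots,s^T\in\mathcal S$, put
$$\Psi=\sum_{j=1}^T\chi(v_{j-1})\Big[3+v_j-(1-\beta_{s^j})\,\rho\,\psi(v_j/\rho)\Big]. \tag{5.1}$$
Each bracket lies in $[0,6]$. The Hessian in $v$ is tridiagonal with entries $O(\rho^{-1})$. Locally at most one summand depends on $z_0$, and that dependence carries a factor $\rho$. Hence, for an absolute $C_0\ge1$,
$$0\le\Psi\le6T,\qquad \|\nabla\Psi\|\le C_0\sqrt T,\qquad \|\nabla_{z_0}\Psi\|\le C_0,\qquad \|\nabla^2\Psi\|\le C_0/\rho. \tag{5.2}$$
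Take $C_0$ also at least as large as the constant in Lemma 5.3.

*Step 2: the instance.* Set
$$\kappa=\frac{32C_0\epsilon}\gamma,\qquad \sigma=\max\Big\{2\tau,\frac{8C_0^2\kappa^2}\gamma\Big\},\qquad \rho=\frac{\gamma\sigma}{8C_0\kappa},$$
$$T=\Big\lfloor\frac1{12\kappa}\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac{c_r}{2C_0\sigma}\Big)^{1/r}\Big\rfloor,\qquad k=\lceil32\log(m+T+1)\rceil .$$
Each block $z_j$ with $j\ge1$ has dimension $Tm+1$. For small $\epsilon$, one has $\sigma\le2\epsilon$, $\rho\le1/2$ and $k=O(\log(1/\epsilon))$.

Take smooth functions $b_j(t)$ with integral $\sigma$ and $\|b_j\|_r\le1/(2C_0)$. By Lemma 5.1, each can be made to vanish near any $m$ prescribed times. Define
$$f_0=1-\kappa\Psi,\qquad f_i=\sigma\omega_i-\sum_{j=1}^Ts_i^j\,b_j(t)\,\Pi_j(v)\quad(1\le i\le k), \tag{5.3}$$
with weights $a_0=1/2$ and $a_i=1/(2k)$.

By (5.2), $f_0\in[1/2,1]$, its gradient has norm at most $C_0\sqrt\kappa\le1$, and its Hessian has norm at most $C_0\kappa/\rho\le1$. The affine term $\sigma\omega_i$ has magnitude at most $2\sigma$ and gradient norm $8C_0\kappa\sqrt k/\gamma$. Both are at most $1/2$ for small $\epsilon$. For the remaining sum, apply Lemma 5.3 to the time derivatives and Hölder quotients of $s_i^jb_j$. All its required norms are at most $1/2$. Thus the instance belongs to $\mathcal C_r$, and
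$$g_0=f_0,\qquad g_i=\sigma\Big(\omega_i-\sum_js_i^j\Pi_j(v)\Big).$$

*Step 3: no point with $v_T<1$ is certified.* Let $j$ be the first index with $v_j<1$. Let $G=\sum_ia_i\xi_i\nabla g_i+\nu$ come from any witness. Since $g_0\ge1/2>\tau$, one has $\gamma\le\xi_0\le1$.

Suppose first that $v_j>1/2$ or $\beta_{s^j}=1$. The $j$th summand of (5.1) has $v_j$-derivative one. The next summand, if present, has nonnegative $v_j$-derivative. Also $|\partial_{v_j}g_i|\le C_0\sigma$ for $i\ge1$. The $z_j$-block of $G-\nu$ is therefore $-bu_j$, with
$$b\ge\gamma\kappa/2-C_0\sigma/2\ge\gamma\kappa/4.$$
Testing against the feasible direction $2u_j-z_j$ gives $\|G\|\ge\gamma\kappa/16>\epsilon$.

Otherwise $v_j\le1/2$ and $o_{s^j}<7/8$. Then $\Pi_j=1$ and the other selectors vanish, so $g_i=\sigma(\omega_i-s_i^j)$. More than $k/16$ indices satisfy $|\omega_i-s_i^j|>1/2$, since otherwise the overlap would be at least $7/8$.

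At those indices $|g_i|>\sigma/2\ge\tau$. Thus $\xi_i$ has the sign of $\omega_i-s_i^j$ and magnitude at least $\gamma$. A box normal at $\omega_i=\pm2$ has the same sign and cannot cancel this slope. The $z_0$-block of $G$ consequently has norm at least
$$\frac{\sqrt k}4\cdot\frac\gamma{2k}\cdot\frac{\sigma\sqrt k}\rho-\frac{C_0\kappa}2=\frac{C_0\kappa}2>\epsilon .$$

*Step 4: the adversary.* Divide the first $Tm$ queries into $T$ consecutive groups of $m$. If the algorithm stops earlier, fill the remaining places with its output parameter at an arbitrary time.

At the start of group $j$, only $(u_l,s^l,b_l)_{l<j}$ have been fixed. Answer its queries by the following truncation. In (5.1), keep the first $j-1$ summands and replace the rest by $3\chi(v_{j-1})$. In the sum in (5.3), keep the first $j-1$ summands. After the group, choose:

- a unit vector $u_j$ orthogonal to the $z_j$-blocks of all queries so far;
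- an unused $s^j\in\mathcal S$ with $o_{s^j}<3/4$ at the $m$ queries of this group;
- a function $b_j$ vanishing near their $m$ times.

The second choice is possible because each query excludes at most one sign vector and $|\mathcal S|>m+T$.

These answers agree with the final instance. At a query in group $j$, all $v_l$ with $l\ge j$ are zero. Near that query, every summand with index greater than $j$ vanishes in both (5.1) and (5.3). The gate $\beta_{s^j}$ vanishes there, so the $j$th bracket in (5.1) is $3+v_j-v_j=3$. The function $b_j$ also vanishes there.

If fewer than $Tm$ queries were made, the output has $v_T=0$. By Step 3, its distance from $\{R_\tau\le\epsilon\}$ is at least one. Finally, $Tm\ge c\,\epsilon^{-1}\max(\tau,\epsilon^2)^{-1/r}$. $\square$

The answers agree on a neighborhood of each query. The bound therefore also holds when a query returns derivatives of every order.

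## 6. COMPLEXITY OF CERTIFICATION

The two algorithms and the lower bounds now determine the cost of meeting both budgets.

**Theorem 6.1** (Optimal cost of a tube certificate). *Fix $r\ge1$, a loss $\phi$ and a set of times $\mathcal T$ as in Section 2. There are $c,C,\epsilon_0>0$ with the following property. For $0<\tau\le\epsilon\le\epsilon_0$, put*
$$\bar\tau=\max(\tau,\epsilon^2),\qquad W=\epsilon^{-2}+\epsilon^{-1}\bar\tau^{-1/r}+\tau^{-1/r}.$$
*Then*
$$
cW\le\operatorname{comp}_r(\epsilon,\tau)\le C(W+X_r),\qquad
X_r=\begin{cases}\epsilon^{-2}\log^2(1/\epsilon),&r=1,\\ \epsilon^{-1}\bar\tau^{-1/2}\log^{3/2}(1/\epsilon),&r=2,\\ 0,&\text{otherwise.}\end{cases} \tag{6.1}
$$
*In particular, the cost has order $\epsilon^{-2}+\tau^{-1/r}$ for $r>2$. The upper bound uses $O(\epsilon^{-2}+\log\log(1/\tau))$ convex subproblems.*

*Proof.* Proposition 5.2(a,b) and Theorem 5.4 give the lower bound.

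For the upper bound, take $\delta=c_0\epsilon$ with $c_0$ so small that
$$(3M+2\Gamma)\delta\le\epsilon/2,\qquad 4M\delta^2\le\min(\delta,\sigma_0).$$
This is possible because $\sigma_0$ in (4.2) is a fixed multiple of $\epsilon^2$. Set $\sigma=\min\{\delta,\max(\tau,\sigma_0)\}$. Then (3.1) holds, and $\sigma$ has the same order as $\bar\tau$.

Algorithm 1 gives $R_\sigma\le\epsilon/2$. If $\tau\ge\sigma_0$, then $\sigma\le\tau$ and nothing more is needed. Otherwise $\sigma\le\sigma_0$, and Algorithm 2 finishes at cost $O(\tau^{-1/r})$.

It remains to evaluate (3.4). Since $2^\Lambda$ has order $\sigma^{-1/r}$,
$$
A^2=\begin{cases}O(\log^2(1/\epsilon)),&r=1,\\ O(1),&r>1,\end{cases}\qquad
B^{3/2}=\begin{cases}O(\sigma^{1/2-1/r}),&r<2,\\ O(\log^{3/2}(1/\epsilon)),&r=2,\\ O(1),&r>2.\end{cases}
$$
Substitution proves (6.1). For $r>2$, use $\sigma^{-1/2}=O(1/\epsilon)$. Theorems 3.1 and 4.2 also give the number of subproblems. $\square$

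**Corollary 6.2** (Exact observation maps). *Suppose $\|g_i\|_*\le1$ and each query returns all residuals and gradients exactly. For small $\epsilon$ and $0<\tau\le\epsilon$, the optimal deterministic number $N$ of queries for reaching $R_\tau\le\epsilon$, over all dimensions, satisfies*
$$\max\{c\epsilon^{-2},\ \log_2\log_2(1/\tau)-C\}\le N\le C\epsilon^{-2}+\log_2\log_2(1/\tau).$$

*Proof.* Run both algorithms with $g^\ell=g$ for every $\ell$. Each step needs at most one query, so Theorems 3.1 and 4.2 give the upper bound. Proposition 5.2(a,c) gives the lower bound. $\square$

The threshold at $r=2$ also appears for the usual notion of near-stationarity, which involves no tube.

**Corollary 6.3** (Stationarity for unchanged data). *Let $r\ge1$ and $r\ne2$. For small $\epsilon$, the optimal deterministic cost on $\mathcal C_r$ of finding a point within distance $\epsilon$ of $\{R_0\le\epsilon\}$ has order $\epsilon^{-2}+\epsilon^{-1-2/r}$.*

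*Proof.* Run Algorithm 1 with $\delta$ as above and $\sigma=\min(\delta,\sigma_0)$. Its cost is at most a multiple of the stated quantity. By (4.3), its output lies within $\epsilon$ of a point with $R_0\le\epsilon$. For the lower bound, use $R_0\ge R_\tau$ and apply Proposition 5.2(a) and Theorem 5.4 with $\tau=\epsilon^2$. $\square$

**Remark 6.4** (Smooth losses have a different threshold). Let $\varrho\ge0$ be three times continuously differentiable. The scalar map $1+\sum_ia_i\varrho(g_i)$ and its discretizations satisfy (2.3) with a larger $K$. This map never enters a tube of width less than one. Apply the upper bound to it with $\phi(v)=v$ and $\tau=\epsilon$. The result is an $\epsilon$-stationary point of the smooth criterion at cost $O(\epsilon^{-2})$ for every $r>1$. For $1<r<2$, the larger exponent in Corollary 6.3 is therefore caused by the cusp.

## 7. DISCUSSION

The two budgets behave differently. With exact maps, stationarity has polynomial cost and the tube has doubly logarithmic cost. With numerical integration, reducing the tube below $\epsilon^2$ costs a constant multiple of one final solve.

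The multilevel saving cannot be recovered by a sharper analysis of a single fine mesh. Proposition 5.2(a) counts distinct parameters. Any method that takes order $\epsilon^{-1/r}$ integration steps at each visited parameter therefore has worst-case cost at least of order $\epsilon^{-2-1/r}$.

The algorithms need a known value of $K$, which can be large for stiff equations or long horizons. They also use convergence of the second parameter derivatives under mesh refinement, although they never compute these derivatives. The pointwise transfer theorem in [6] needs only value and Jacobian errors. Rounding and the cost of the convex subproblems lie outside the present model.

The logarithmic factors in (6.1) are not shown to be necessary. At $r=1$ they disappear when $\tau\le\epsilon/\log^2(1/\epsilon)$. The optimal costs in fixed dimension and for randomized algorithms are not determined here.

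## 8. CONCLUSION

For deterministic algorithms on $\mathcal C_r$, Theorem 6.1 gives the dimension-independent cost of a residual-tube certificate, up to constants except at $r=1,2$. Above smoothness two, optimization and integration costs add. Below two, the cusp can force accurate integration at many stages of the descent. The certified property is approximate stationarity for the continuous model, which does not imply global optimality or parameter accuracy.
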